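# Online Knapsack: Bins in Place of Removals

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · online knapsack · multiple knapsack · symmetric norms

**Abstract** We study deterministic online algorithms that pack items of arbitrary sizes and profits into unit bins. Suppose that the algorithm earns the profit of its best bin. Two bins are known to give competitive ratio 2 if items may be removed, whereas without removals no fixed number of bins gives a bounded ratio. We ask whether an unlimited supply of bins can replace removals. It can, but at a price: the optimal ratio lies between 3 and 7/2. For instances whose sizes are all within $\alpha$ of 0 or 1, it tends to exactly 3 as $\alpha\to0$.

We also show that one packing can serve many objectives at once. With unlimited bins and no removals, a single algorithm is 4-competitive for every symmetric norm of the bin profits. With $k\ge2$ bins and removals, the same holds with ratio $3k/(k-1)$.

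## 1 Introduction

In the online knapsack problem with several bins, items arrive one by one, each with a size and a profit. Each item must at once be rejected or put into a bin of capacity 1, and it can never move to another bin. In the *removable* variant a packed item may later be discarded; in the *non-removable* variant it may not. Cygan, Jeż and Sgall [8] classified both variants under two objectives: the profit of the best bin (the *max*-objective) and the total profit (the *sum*-objective).

For general instances, their classification separates the variants sharply. With removals, two bins are enough for a constant ratio. Without removals, no fixed number of bins is. The reason for the latter is simple: items of size 1 with rapidly growing profits exhaust the bins. This obstacle disappears if the algorithm may always open another bin, which suggests our main question.

> *Can an online algorithm distribute the items among as many bins as it likes, never removing anything, so that its best bin is within a constant factor of the optimal knapsack?*

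Running one algorithm for each guess of the optimum does not answer it, because an item can go into only one bin. Tiny valuable items must be kept together, yet any bin that collects them eventually fills up and has to be abandoned with its contents.

Our approach also answers a second question raised by the two objectives of [8]: must the algorithm know which of them, or which objective in between, it will be judged by?

### 1.1 Previous and Related Results

#### 1.1.1 Max-objective

The non-removable problem with one bin has no constant-competitive algorithm [15]. Iwama and Taketomi [12] introduced removals and the $k$-bin *max*-objective, and resolved the deterministic case in which profits equal sizes. For general instances with removals, [8] gives ratio 2 with two bins and a lower bound of $\phi\approx1.618$ for every $k$.

Han, Kawase, Makino and Yokomaku [11] let the algorithm store items in a buffer and choose its knapsack at the end. Without removals, the ratio is unbounded for every buffer size. An unlimited buffer makes that problem trivial, while unlimited bins still force the algorithm to decide online which items belong together. Constant ratios without removals are known under restrictions such as small items and bounded profit-to-size ratios [16]. Maintaining several solutions and keeping the best has also been studied for online independent sets [10].

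We know of no earlier bounds for unlimited bins without removals.

#### 1.1.2 Sum-objective and other norms

For general instances with removals, [8] gives ratio $3+O(1/k)$; lower bounds were improved in [4]. Without removals and with profits equal to sizes, the optimal asymptotic ratio is $1+\ln2$ [7,8]. Guarantees for many norms at once are familiar from load balancing and resource allocation [1,9], and online problems with symmetric norms are studied in [13]. We know of no such guarantee for the bin profits in online knapsack.

#### 1.1.3 Techniques

We use several known ideas. Bounding the optimum by a price for capacity plus the excess profit over that price is standard LP duality. Acceptance thresholds proportional to the current profit appear in streaming maximization [14]. Accepting an item only if the gain is a fixed fraction of its profit is the usual device in buyback problems [2]. Widely separated item sizes occur in lower bounds for online bin packing [3], and the split into large and small items follows [8].

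### 1.2 Our Results

All algorithms and lower bounds in this paper are deterministic. For $\alpha\in(0,1/2]$, call an instance *$\alpha$-separated* if each size is at most $\alpha$ or greater than $1-\alpha$. Every instance is $1/2$-separated.

| removals | bins | objective | instances | lower | upper |
|---|---|---|---|---|---|
| none | any fixed $k$ | max | general | $\infty$ [8] | – |
| none | unlimited | max | general | 3 (T3) | 7/2 (T1) |
| none | unlimited | max | $\alpha$-separated | 3 (T3) | $2+\frac1{1-\alpha}$ (T2) |
| none | unlimited | all norms | general | 3 (T3) | 4 (T2) |
| whole bins only | $k\ge2$ | max | general | 3 (C2) | 4 (C1) |
| any items | $k\ge2$ | max | general | $\phi$ [8] | 2 [8] |
| any items | $k\ge2$ | all norms | general | $\phi$ [8] | $\frac{3k}{k-1}$ (T4) |

**Table 1** Competitive ratios. "All norms" means that one algorithm attains the ratio for all symmetric norms simultaneously. T and C refer to theorems and corollaries below.

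The first four rows answer the main question. Unlimited bins make the non-removable problem tractable, but they remain strictly weaker than two bins with removals. The fifth row shows where the remaining advantage lies: an algorithm that can only empty whole bins cannot beat 3. We do not close the gap between 3 and 7/2 for general instances.

The last row does not improve on [8] for the *sum*-objective alone. It attains ratio $3+O(1/k)$ for the sum, the maximum and all other symmetric norms with the same packing.

## 2 Preliminaries

An item $x$ has size $s_x\in(0,1]$ and profit $p_x>0$. For a set or bin $X$, we write $s(X)$ and $p(X)$ for the totals, and call $X$ *feasible* if $s(X)\le1$. We write $z^+=\max\{z,0\}$.

Let $\mathrm{OPT}_j$ be the largest profit that can be packed into $j$ bins, and let $\mathrm{ALG}_j$ be the total profit of the algorithm's $j$ most profitable bins. The *max*-objective compares $\mathrm{OPT}_1$ with $\mathrm{ALG}_1$.

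A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We use Fan's dominance theorem [6, Chapter IV]. It states that if $y,z$ are nonnegative vectors and, for every $j$, the $j$ largest entries of $y$ sum to at most the $j$ largest entries of $z$, then $\|y\|\le\|z\|$ for every symmetric norm. Hence an algorithm with $\mathrm{OPT}_j\le R\cdot\mathrm{ALG}_j$ for all $j$ is $R$-competitive for all symmetric norms of the bin profits.

Each algorithm below assigns a *weight* $w_x>0$ to each item. The *rate* of $x$ is $p_x/w_x$, and the *excess* of a set $X$ at price $t\ge0$ is

$$h_t(X)=\sum_{x\in X}(p_x-tw_x)^+ .$$

Items of rate at most $t$ have no excess. Suppose that every feasible set has weight at most $\omega$. Since $p_x\le tw_x+(p_x-tw_x)^+$, every set $X$ that fits into $j$ bins satisfies

$$p(X)\le j\omega t+h_t(X). \tag{1}$$

## 3 Non-removable variant

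Unless stated otherwise, the number of bins in this section is unlimited.

### 3.1 Upper bounds

#### 3.1.1 The max-objective

Let $w_x=\frac32s_x$, so that a set is feasible exactly when its weight is at most $3/2$. Let $A$ denote the current profit of the algorithm's best bin; initially $A=0$. A nonempty bin $B$ is *open* if $p(B)>A\cdot w(B)$, and *closed* otherwise.

**Algorithm DENSEFIT:** Reject an item whose rate is at most $A$. Put any other item into the oldest open bin where it fits, or into a new bin if there is none.

A closed bin receives no items and $A$ never decreases, so a closed bin stays closed. Since $p(B)\le A$, an open bin has weight less than 1.

**Lemma 1** *Let $B$ and $B'$ be open bins, with $B$ older. Then $B'$ holds a single item, and $w(B)+w(B')>3/2$.*

*Proof* Each item of $B'$ arrived while $B$ was open and did not fit there. Its weight therefore exceeds $3/2-w(B)>1/2$. As $w(B')<1$, there is only one such item. □

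The main difficulty is that a closed bin can contain items of large excess, hidden among items whose rates have fallen below $A$. To measure this, define the *surplus* and the *debt* of a bin at price $t$ by

$$\sigma_t(B)=\bigl(p(B)-t\,w(B)\bigr)^+,\qquad d_t(B)=h_t(B)-\sigma_t(B).$$

Debts are nonnegative, and a bin with one item has no debt. At price $A$, only open bins have positive surplus.

**Lemma 2** *At all times, $\sum_B d_A(B)\le A$.*

*Proof* Suppose that an item $x$ is put into a bin $B$, and that the best profit changes from $A$ to $A'$. We first insert $x$ while keeping the price at $A$. Since $B$ is open or new, both $h_A(B)$ and $\sigma_A(B)$ grow by $p_x-Aw_x$, and no debt changes. If $A'=A$, we are done.

Otherwise $A'=p(B)$, where from now on all bins are taken after the insertion. We raise the price to $A'$ and show that the total debt grows by at most $A'-A$. Excess does not grow with the price, so for every bin $C$,

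$$d_{A'}(C)-d_A(C)\le\sigma_A(C)-\sigma_{A'}(C)\le\min\{\sigma_A(C),\;(A'-A)\,w(C)\}. \tag{2}$$

Thus bins that were already closed contribute nothing, and neither do bins with one item. By Lemma 1, only two bins can contribute: $B$, and the bin $N$ that was the oldest open bin when $x$ arrived. If no bin was open, then $B$ is new and nothing contributes. Otherwise there are three cases.

1. *$B$ is new.* Only $N$ contributes. As $w(N)<1$, the second bound in (2) is at most $A'-A$.

2. *$B=N$.* If $w(N)\le1$, use the second bound again. Otherwise $\sigma_A(N)=A'-Aw(N)\le A'-A$.

3. *$B$ is another open bin.* It now holds two items, neither of which fits into $N$. Hence $w(B)>3-2w(N)$. By the first bound in (2), the total increase is at most
$$\sigma_A(N)+\sigma_A(B)\le A\bigl(1-w(N)\bigr)+A'-A\bigl(3-2w(N)\bigr)=A'-2A+Aw(N)\le A'-A.$$

□

**Theorem 1** DENSEFIT *is $7/2$-competitive for the* max*-objective.*

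*Proof* Let $X$ be a feasible set and let $A$ be the final profit of the algorithm. Rejected items have no excess at price $A$. By (1) and Lemma 2,

$$p(X)\le\tfrac32A+\sum_{B\,:\,B\cap X\ne\emptyset}\bigl(d_A(B)+\sigma_A(B)\bigr)\le\tfrac52A+\sum_{B\,:\,B\cap X\ne\emptyset}\sigma_A(B).$$

By Lemma 1, the open bins other than the oldest hold one item each, and no two of these items fit together. So $X$ meets at most two open bins. A single open bin has surplus at most $A$. Two open bins have total weight more than $3/2$, and hence total surplus at most $2A-\frac32A$. In either case $p(X)\le\frac72A$. □

#### 3.1.2 All norms and separated instances

Fix $\alpha\in(0,1/2]$ and let $\beta=1-\alpha$. In an $\alpha$-separated instance, call an item *small* if its size is at most $\alpha$, and *large* otherwise. A small item has weight $s_x/\beta$, and a large item has weight 1. Every feasible set then has weight at most $1/\beta$.

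The algorithm has *stages* $1,2,\dots$. Stage $i$ has a current bin $O_i$, initially empty, and a *record* $b_i$, initially 0.

**Algorithm CASCADE($\alpha$):** Put each large item into a bin of its own. Put a small item into $O_i$ for the least $i$ such that its rate exceeds $b_i$. If now $w(O_i)>1$, set $b_i:=p(O_i)$, *retire* this bin, and take a new empty bin as $O_i$.

A current bin has size at most $\beta$, so every small item fits. A bin being retired has weight more than 1, and all its items have rates above the old record. Hence records only increase.

**Theorem 2** *On $\alpha$-separated instances,* CASCADE($\alpha$) *satisfies*

$$\mathrm{OPT}_j\le\Bigl(1+\frac1{1-\alpha}+\frac1j\Bigr)\mathrm{ALG}_j\qquad\text{for all }j\ge1.$$

*In particular, on general instances* CASCADE($1/2$) *is 4-competitive for all symmetric norms simultaneously.*

*Proof* Let $\lambda$ be the $j$-th largest bin profit at the end, counting empty bins if necessary. Let $E=\sum_B(p(B)-\lambda)^+$, so that $\mathrm{ALG}_j=j\lambda+E$.

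Let $m$ be the least index with $b_m\le\lambda$. Each earlier stage has a retired bin of profit more than $\lambda$. There are at most $j-1$ such bins, so $m\le j$. Items in stages after $m$ have rate at most $b_m\le\lambda$, and thus no excess at price $\lambda$. We bound the excess of the other bins.

*Retired bins.* Let $B_1,B_2,\dots$ be the retired bins of one stage, in order, with profits $c_1,c_2,\dots$, and put $c_0=0$. The items of $B_r$ have rates above $c_{r-1}$ and total weight more than 1. Therefore

$$h_\lambda(B_r)\le c_r-\min\{c_{r-1},\lambda\}=(c_r-\lambda)^++\min\{c_r,\lambda\}-\min\{c_{r-1},\lambda\}.$$

Summing over $r$, the retired bins of the stage have excess at most $\lambda+\sum_r(c_r-\lambda)^+$.

*Large items and $O_1$.* A large item $x$ has excess $(p_x-\lambda)^+$. Also, $h_\lambda(O_1)\le p(O_1)\le\lambda+(p(O_1)-\lambda)^+$.

*Other current bins.* For $2\le i\le m$, the items of $O_i$ have rates at most $b_{i-1}$ and total weight at most 1. So $h_\lambda(O_i)\le b_{i-1}-\lambda$. The records $b_1,\dots,b_{m-1}$ are profits of distinct bins, so these terms sum to at most $E$.

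Altogether, the whole instance has excess at most $(m+1)\lambda+2E$. By (1),

$$\mathrm{OPT}_j\le\Bigl(\frac j\beta+j+1\Bigr)\lambda+2E\le\Bigl(\frac1\beta+1+\frac1j\Bigr)(j\lambda+E).$$

□

For the *max*-objective, only the first stage and the large items matter. This gives a version with two bins.

**Corollary 1** *There is a two-bin algorithm that removes items only by emptying a whole bin and is $(2+\frac1{1-\alpha})$-competitive for the* max*-objective on $\alpha$-separated instances. On general instances, taking $\alpha=1/2$ gives ratio 4.*

*Proof* Run only stage 1, and reject the small items that it does not take. One bin is $O_1$. The other stores the most profitable among the large items and retired bins seen so far. A more profitable large item replaces its contents. When $O_1$ is retired, the less profitable of the two bins is emptied and becomes the new $O_1$.

Let $\lambda$ be the final profit of this algorithm. It is at least $b_1$, at least the profit of every bin of stage 1, and at least the profit of every large item. The proof of Theorem 2 applies with $j=m=1$ and $E=0$. □

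### 3.2 Lower bound

The ratio 3 comes from three contributions: the best bin, the bin that overtakes it, and one final item of size almost 1. The adversary forces an overtaking by slowly filling the best bin. Meanwhile it ensures that almost all the profit of that bin comes from far smaller items, which the optimum can combine with the final item.

**Theorem 3** *Let $\alpha\in(0,1/2]$ and $R<3$. No deterministic algorithm with unlimited bins and no removals is $R$-competitive for the* max*-objective, even on $\alpha$-separated instances.*

*Proof* Suppose that ALG is $R$-competitive. We may assume that it packs every item, since a rejected item can be given a bin of its own. Choose an integer $n\ge4$ such that $\varepsilon=1/n$ satisfies $(3-7\varepsilon)/(1+\varepsilon)>R$. Choose an integer $m$ with $(1+\varepsilon)^m\ge n$.

All sizes but the last will be powers of two. We repeatedly use the fact that distinct powers of two below a power of two $z$ sum to less than $z$.

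**Sizes.** For a power of two $\Delta<1$, define

$$\gamma=2^{-3n}\Delta,\qquad M=3nm/\gamma,\qquad\eta(\Delta)=2^{-M}\gamma .$$

The *coarse* sizes for $\Delta$ are the $3n$ numbers $\gamma,2\gamma,\dots,\Delta/2$. The *fine* sizes are the $M$ numbers $\eta(\Delta),2\eta(\Delta),\dots,\gamma/2$.

**Opening.** Let $\Delta_{3n}\le\alpha/2$ be a power of two, and put $\Delta_i=\eta(\Delta_{i+1})/2$ for $1\le i<3n$. Issue items of profit 1 and sizes $\Delta_1,\Delta_2,\dots$ until some bin $Q$ holds $n$ of them. This happens within $3n$ items, because all of them fit together and $R<3$.

Let $x_0$ be the last opening item and let $\Delta$ be its size. From now on, coarse and fine sizes refer to this $\Delta$. The earlier opening items are smaller than $\eta(\Delta)$, and we count them as fine items. Note that $s(Q)\ge\Delta$, and that every other bin has profit less than $p(Q)=n$.

**Rounds.** Write $A$ for the current value of $p(Q)$. Every item issued in a round has profit $\varepsilon A$. A round has two steps.

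1. Issue coarse items of sizes $\gamma,2\gamma,\dots$ until one is put into $Q$.
2. Issue fine items until $m$ of them have been put into $Q$. Each has the smallest of the $M$ fine sizes not yet used in any round.

The rounds stop as soon as an item is put into a bin $N\ne Q$ and makes $p(N)\ge A$. We call this the *takeover*. Before it, the profit of ALG is $A$.

We claim that the rounds are well defined and that a takeover occurs. Suppose that $3n$ consecutive items of one step avoid $Q$ and cause no takeover. They fit together and have total profit $3A$, contradicting $R<3$. So step 1 uses at most $3n$ items and step 2 at most $3nm$.

Each completed step 1 adds at least $\gamma$ to $s(Q)$, so this happens at most $1/\gamma$ times. Thus the $M$ fine sizes suffice, and the rounds cannot continue forever. This proves the claim.

**Old items.** Consider the moment of the takeover. Call $x_0$ and the coarse items of earlier rounds *old*, and all other items *recent*. Recent items have profit at most $\varepsilon A$ each, and their sizes are distinct powers of two below $\Delta$.

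Let $A_r$ be the value of $A$ at the start of round $r$. The coarse items of that round have total profit at most $3A_r$. By the choice of $m$, we have $A_{r+1}\ge nA_r$. Also $p_{x_0}=1\le\varepsilon A$. The old items therefore have total profit at most

$$\varepsilon A+3A(\varepsilon+\varepsilon^2+\cdots)\le5\varepsilon A .$$

**The final item.** Let $x$ be the largest recent item in $N$, and let $Z$ be the set of recent items smaller than $x$. Then $s(Z)<s_x<\Delta$.

Every fine item other than $x$ belongs to $Z$. This is clear if $x$ is coarse. If $x$ is fine, then so is the item that caused the takeover. That item is the largest fine item issued, so it equals $x$.

Let $P$ be a most profitable bin among those of size at most $s(Z)$, allowing an empty bin. Then $P\ne Q$ and $P\ne N$, so $p(P)<A$. The set $Z$ contains:

- all recent items of $P$, since they are smaller than $x$;
- all recent items of $N$ except $x$;
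- all recent items of $Q$ except at most one coarse item.

Consequently,

$$p(Z)\ge p(Q)+p(N)+p(P)-7\varepsilon A\ge(2-7\varepsilon)A+p(P).$$

Now issue an item of size $1-s(Z)>1-\alpha$ and profit $A-p(P)$. It fits together with $Z$, so $\mathrm{OPT}_1\ge(3-7\varepsilon)A$.

ALG can put this item only into a bin of size at most $s(Z)$, which then has profit at most $A$. Since $p(N)<(1+\varepsilon)A$, we get $\mathrm{ALG}_1<(1+\varepsilon)A$. The ratio exceeds $R$, a contradiction. □

Theorems 2 and 3 place the optimal ratio for the *max*-objective on $\alpha$-separated instances in $[3,\,2+\frac1{1-\alpha}]$. It therefore tends to 3 as $\alpha\to0$.

**Corollary 2** *Theorem 3 also holds for algorithms with any number of bins that may empty whole bins but remove nothing otherwise.*

*Proof* Simulate the algorithm, taking a new bin whenever it empties one. The simulation removes nothing and earns at least as much. □

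## 4 Removable variant

We now adapt the cascade to $k\ge2$ bins with removals. An item is *small* if $s_x\le1/2$, and then $w_x=2s_x$. Otherwise it is *large*, and $w_x=1$. Each item has weight at most 1, and each feasible set has weight at most 2.

A *stage* is now a single bin $B$ for small items. For $u\ge0$, let $g(u)$ be the minimum of 1 and the total weight of the items in $B$ with rate above $u$. The *threshold* of the stage is

$$\theta=\max\Bigl\{t\ge0:\int_0^tg(u)\,du\ge\tfrac23t\Bigr\}.$$

Since $g$ is nonincreasing, this inequality holds exactly for $t\in[0,\theta]$. The stage accepts an offered item if its rate exceeds $\theta$. It then removes items of lowest rate until the contents fit.

**Lemma 3** *The threshold of a stage never decreases. If $S$ is the set of all items that the stage has accepted, then*

(i) *$2t+h_t(S)\le3p(B)$ for $0\le t\le\theta$;*

(ii) *$h_t(S)\le p(B)$ for $t>\theta$.*

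*Proof* Let $W(u)$ be the weight of the items of $S$ with rate above $u$. When an item is removed, the remaining items have total weight more than 1, and none has a lower rate. So removals do not change $g$, and by induction $g=\min\{1,W\}$. It follows that $g$ and $\theta$ never decrease over time. Moreover,

$$p(B)\ge\int_0^\infty g,\qquad h_t(S)=\int_t^\infty W .$$

We claim that $h_t(S)\le3\int_t^\infty g$ for all $t\ge0$. Suppose that an item of weight $w$ and rate $\rho>\theta$ is accepted. Only prices $t<\rho$ are affected, and for these the left side grows by $w(\rho-t)$.

For $u<\rho$, the value $g(u)$ grows by $\min\{w,1-g(u)\}\ge w(1-g(u))$. Before the insertion, $1-g$ has average more than $1/3$ on $[0,\rho]$. As $1-g$ is nondecreasing, its average on $[t,\rho]$ is also more than $1/3$. Hence the right side grows by at least $w(\rho-t)$, proving the claim.

For $t\le\theta$ we have $2t\le3\int_0^tg$, and adding the claim gives (i). For $t>\theta$ we have $g(t)<2/3$. Thus $W=g$ on $[t,\infty)$, which gives (ii). □

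At any time, each of the $k$ bins is unused, holds one large item, or is one of the stages $S_1,\dots,S_m$. Initially $S_1$ is an empty stage and the other bins are unused. Let $\theta_i$ be the threshold of $S_i$. Each bin has a *level*:

- an unused bin has level 0;
- a bin with a large item has level equal to that item's profit;
- the stage $S_i$ has level $\min\{\theta_1,\dots,\theta_{i-1}\}$, which is $\infty$ for $i=1$.

Let $\lambda$ be the lowest level among the $k$ bins.

**Algorithm GREEDYCASCADE:** Offer a small item to $S_1,\dots,S_m$ in order, until one accepts it. If none does, the item requests a new stage $S_{m+1}$, of level $\min\{\theta_1,\dots,\theta_m\}$. A large item requests a bin of its own, of level equal to its profit.

If the requested level is at most $\lambda$, reject the item. Otherwise empty a bin of level $\lambda$ and use it for the request. If the bin to be emptied is a stage, choose the last stage.

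The levels of the stages are nonincreasing in their index, so this choice is possible. A request for a new stage never empties a stage, and $S_1$ is never emptied since $k\ge2$.

The level of a bin does not decrease while it is in use, so $\lambda$ never decreases. Every item accepted by a bin has rate at most the level of that bin. Consequently, every item that was rejected, or was accepted by a bin emptied since then, has rate at most the current $\lambda$.

**Theorem 4** *For $k\ge2$,* GREEDYCASCADE *satisfies $\mathrm{OPT}_j\le3\,\mathrm{ALG}_j$ for all $j<k$, and $\mathrm{OPT}_k\le\frac{3k}{k-1}\mathrm{ALG}_k$. Hence it is $\frac{3k}{k-1}$-competitive for all symmetric norms simultaneously.*

*Proof* Fix $j<k$. Sort the bins by nonincreasing level, keeping the stages in their order. Let $T$ be the set of the first $j$ bins, and let $t\ge\lambda$ be the level of the next bin $B^*$.

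For $B\in T$, let $S(B)$ be the set of items accepted by $B$ since it was last emptied. All items outside these sets have rate at most $t$. By (1),

$$\mathrm{OPT}_j\le\sum_{B\in T}\bigl(2t+h_t(S(B))\bigr). \tag{3}$$

We bound the terms separately.

- If $B\in T$ is unused, then $t=0$ and its term vanishes.
- If $B$ holds a large item, then $p(B)\ge t$ and its term is $t+p(B)\le3p(B)$.
- If $B$ is a stage with threshold at least $t$, its term is at most $3p(B)$ by Lemma 3(i).

It remains to consider a stage $B=S_i\in T$ with $\theta_i<t$. Then $t>0$, and every later stage has level below $t$. So there is at most one such $B$, and $B^*$ is neither a stage nor unused. Thus $B^*$ holds a large item of profit $t$. By Lemma 3(ii), the term of $B$ is at most

$$2p(B^*)+p(B)\le3\max\{p(B),p(B^*)\}.$$

In all cases, (3) is at most three times the profit of $j$ distinct bins. This proves the first inequality. Dropping the worst bin of an optimal packing gives $\mathrm{OPT}_k\le\frac k{k-1}\mathrm{OPT}_{k-1}$, and the second inequality follows. □

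## 5 Conclusion and open problems

For deterministic algorithms under the *max*-objective, unlimited bins can replace removals at a constant loss, and some loss is unavoidable. The main remaining gap is between 3 and 7/2. By Theorem 2, a lower bound above 3 would have to use items whose sizes are bounded away from both 0 and 1.

The adversary of Theorem 3 reacts to every decision of the algorithm. We do not know whether randomization allows a ratio below 3 against an oblivious adversary. With removals, constant advice gives nearly optimal solutions [5], and it would be interesting to know how much advice helps when only whole bins can be emptied. Finally, can $k$ bins with removals achieve ratio 2 for all symmetric norms at once?
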